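# On the smallest useful levels of φ-divergence tests for discretely observed diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Gregorio and Iacus introduced a family of tests for discretely observed ergodic diffusions, indexed by a convex function $\phi$. At a fixed level, all of them are asymptotically equivalent to the quasi-likelihood ratio test. We prove that no choice of $\phi$ preserves this equivalence at very small levels. Suppose that the drift is dissipative and that the diffusion matrix is smooth, bounded, uniformly elliptic and depends on an unknown identifiable parameter. Then there is an explicit constant $c_*$ such that, at level $\exp\{-c\,n^{1/3}(\log n)^{2/3}\}$ with $c>c_*$, the power of every test in the family tends to zero at every fixed alternative. Against a change in the diffusion parameter, the quasi-likelihood ratio test remains consistent at exponentially small levels.

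Under additional conditions, which cover the Ornstein–Uhlenbeck experiments of those authors, $c_*$ is sharp. Under the same conditions we find the exact asymptotics of the log p-values against changes in the diffusion parameter, and show that on this scale the power divergence of order $-2$ is a uniformly best power divergence. For constant diffusion matrices we also find the exact rate, of order $n^{2/3}$, of the empirical $L^2$-distance test.

## 1. Introduction

The transition density of a diffusion is rarely available, so tests based on discrete observations are usually built from a Gaussian approximation of it. Many such tests have the same chi-squared limit and the same local power. One way to tell them apart, going back to Bahadur (1967), is to ask how small their p-values become when the null hypothesis is false.

Let $X$ solve $dX_t=b(\alpha,X_t)dt+\sigma(\beta,X_t)dW_t$ and be observed at the times $i\Delta_n$, $0\le i\le n$. For $\theta=(\alpha,\beta)$ we consider
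$$H_0:\theta=\theta_0\qquad\text{versus}\qquad H_1:\theta\ne\theta_0 .$$

Divergence tests for this problem were studied by De Gregorio and Iacus (2010, 2011), and an empirical $L^2$-distance test by De Gregorio and Iacus (2019). Kitagawa and Uchida (2014) and Kawai and Uchida (2020) treated tests of likelihood ratio, Wald and Rao type. Ogihara and Ueno (2025) obtained asymptotically uniformly most powerful tests for nonsynchronous observations. These works concern fixed levels.

We study the family of De Gregorio and Iacus (2011). Let $H_i(\theta)$ be the $i$-th term of the negative quasi-loglikelihood and $\hat\theta_n$ the quasi-maximum likelihood estimator. The statistics are
$$T_{\phi,n}=2\sum_{i=1}^n\phi(e^{u_i}),\qquad u_i=H_i(\hat\theta_n)-H_i(\theta_0).\tag{1.1}$$
Here $\phi$ belongs to the class $\Phi$ of convex continuous functions $[0,\infty)\to\mathbb R$ that are $C^2$ on $(0,\infty)$ and satisfy $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Those authors showed that $T_{\phi,n}$ has the same first-order behaviour as the quasi-likelihood ratio statistic $S_n=-2\sum_iu_i$. In their simulations some choices of $\phi$ outperformed $S_n$, and none was best throughout. It is therefore natural to ask how much a good choice of $\phi$ can achieve.

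Put
$$a_n=n^{1/3}(\log n)^{2/3}.$$
We assume a dissipative drift and a smooth, bounded, uniformly elliptic diffusion matrix with at least one unknown identifiable parameter (conditions $\mathcal B_1$–$\mathcal B_3$ below). The constant $c_*$ is defined in (2.2). Our results are the following.

* For every $\phi\in\Phi$ and $c>c_*$, the test of level $e^{-ca_n}$ has vanishing power at every fixed alternative, however distant (Theorem 4.1). Thus, to have power at level $e^{-\ell}$, it needs a number of observations of order at least $\ell^3/\log^2\ell$. When $\beta\ne\beta_0$, the statistic $S_n$ needs only $O(\ell)$ (Theorem 6.2).
* Under two further conditions $\mathcal C_1$ and $\mathcal C_2$, and for $\beta\neq\beta_0$, the constant $c_*$ is attained. We obtain the exact asymptotics of the log p-value for functions $\phi$ of power growth (Theorem 4.3). Among the convex ones, $(x-1)^2/(2x)$ is best at all these alternatives simultaneously (Theorem 5.1).
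* When the diffusion matrix does not depend on the state and $\beta\ne\beta_0$, the log p-value of the $L^2$-distance test has exact order $n^{2/3}$, with an explicit constant (Theorem 6.1).

The mechanism is as follows. Under $H_0$, displacing $\hat\beta_n$ by $\varepsilon$ has a logarithmic cost of order $n\varepsilon^2$. After this displacement, one standardized increment of squared size $(\log n)/\varepsilon$ makes one ratio $e^{u_i}$ as large as $n$. By convexity, that single term is then as large as the whole statistic is under a fixed alternative. The two costs balance at $a_n$.

The closest earlier results known to us concern multinomial data with a growing number of cells. There, Quine and Robinson (1985) and Harremoës and Vajda (2010) showed that Pearson's statistic, and more generally the power divergences of order greater than one, are Bahadur inefficient relative to the likelihood ratio. In that setting the Kullback–Leibler member of the family is the likelihood ratio itself. For (1.1) the loss affects every member, and the number of parameters is fixed. The role of one large term in stretched exponential deviations is classical (Nagaev, 1969; see also Gantert, Prochno and Tuchel, 2026). Djellout and Yang (2026) found a related effect for the Hayashi–Yoshida estimator, where a long sampling gap amplifies one Gaussian variable. Our tools, exponential changes of measure and supermartingales, are standard. We know of no earlier bound of the present kind for (1.1).

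Section 2 fixes the notation and the assumptions, and Section 3 contains the deviation estimates. The main theorems are proved in Section 4 and used in Section 5 to compare the tests. Section 6 deals with statistics outside the family. Auxiliary lemmas are collected in the Appendix.

## 2. Notation and basic assumptions

Let $X$ be the $d$-dimensional solution of
$$dX_t=b(\alpha,X_t)\,dt+\sigma(\beta,X_t)\,dW_t,\qquad X_0=x_0 .$$
Its law depends on $\sigma$ only through $\Sigma=\sigma\sigma'$, so we take $\sigma=\Sigma^{1/2}$ and $W$ of dimension $d$. The parameter set $\Theta=\Theta_p\times\Theta_q\subset\mathbb R^p\times\mathbb R^q$ is compact, $q\ge1$, $\Theta_q$ is convex, and $\beta_0$ is interior to $\Theta_q$. We write $\Delta=\Delta_n$ and use the design of De Gregorio and Iacus (2011):
$$T=n\Delta\to\infty,\qquad n\Delta^2\to0 .$$
In particular $T=o(\sqrt n)$. We use the following notation.

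* $t_i=i\Delta$, $X_i=X_{t_i}$, $V_i=1+|X_{i-1}|^2$ and $Z_i=\Delta^{-1/2}(W_{t_i}-W_{t_{i-1}})$.
* $P_0=P_{\theta_0}$, $\mathcal G_i=\sigma(W_s,s\le t_i)$, and $E_i$ is conditional expectation given $\mathcal G_i$.
* $\nu_n=n^{-1}\sum_{i=1}^n\delta_{X_{i-1}}$ is the empirical measure, and $\nu(f)=\int f\,d\nu$.
* A prime on a vector or matrix denotes transposition, and $\|\cdot\|$ is the operator norm.
* $C$ and $c$ are positive constants. They may change from line to line, but do not depend on $n$ or $i$.
* With $\overline X_i(\alpha)=X_i-X_{i-1}-\Delta b(\alpha,X_{i-1})$,
$$H_i(\theta)=\tfrac12\Big\{\log\det\Sigma(\beta,X_{i-1})+\Delta^{-1}\overline X_i(\alpha)'\Sigma(\beta,X_{i-1})^{-1}\overline X_i(\alpha)\Big\}.$$
* $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ is a measurable minimizer of $\mathbb H_n=\sum_iH_i$ on $\Theta$, and $\hat h=\hat\beta_n-\beta_0$.

The following conditions are assumed throughout, with constants uniform in the parameters.

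**$\mathcal B_1$.** $|b(\alpha,x)-b(\alpha,y)|\le C|x-y|$, $\ |b(\alpha,x)-b(\tilde\alpha,x)|\le C|\alpha-\tilde\alpha|(1+|x|)$, and $x'b(\alpha,x)\le C-c|x|^2$.

**$\mathcal B_2$.** $\Sigma\ge cI$, and $\Sigma$ and its derivatives in $(\beta,x)$ up to order three are bounded and continuous.

**$\mathcal B_3$.** The map $\beta\mapsto\Sigma(\beta,\cdot)$ is injective, and the matrix $\mathcal I$ in (2.1) is positive definite.

Conditions of this type were used by Gobet (2002). They imply that $\sup_tE_\theta|X_t|^k<\infty$ for all $k$. They also imply that $X$ has a unique invariant law $\mu_\theta$, which charges every nonempty open set (see Khasminskii, 2012, Chapter 4). We write $\mu=\mu_{\theta_0}$.

For $h\in\mathbb R^q$ define
$$A(h,x)=\sigma(\beta_0,x)^{-1}\Big(\sum_jh_j\partial_{\beta_j}\Sigma(\beta_0,x)\Big)\sigma(\beta_0,x)^{-1},\qquad h'\mathcal Ih=\tfrac12\mu\big(\operatorname{tr}A(h,\cdot)^2\big).\tag{2.1}$$
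The symmetric matrix $\mathcal I$ is the Fisher information for $\beta$. The constant in our results is
$$c_*=\frac32\,\Lambda^{-1/3},\qquad \Lambda=\sup_{x\in\mathbb R^d,\ h\ne0}\frac{\|A(h,x)\|^2}{h'\mathcal Ih}\in(0,\infty).\tag{2.2}$$
A linear change of $\beta$ affects neither the $u_i$ nor $\Lambda$. In the proofs we therefore take $\mathcal I$ to be the identity.

The next two conditions are needed only for sharpness, and are assumed only where stated.

**$\mathcal C_1$.** Either $\Sigma$ does not depend on $x$, or $T/a_n\to\infty$.

**$\mathcal C_2$.** Either $\sup_{\alpha,x}|b(\alpha,x)-b(\alpha_0,x)|<\infty$, or $T/a_n\to0$.

## 3. Preliminary results

Let $\theta=(\alpha,\beta)$ be the true value and let $(\tilde\alpha,\tilde\beta)\in\Theta$. Write
$$\zeta_i(\tilde\alpha):=\Delta^{-1/2}\sigma(\beta,X_{i-1})^{-1}\overline X_i(\tilde\alpha)=Z_i+r_i+\delta_i(\tilde\alpha),\tag{3.1}$$
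where
$$\delta_i(\tilde\alpha)=\sqrt\Delta\,\sigma(\beta,X_{i-1})^{-1}\{b(\alpha,X_{i-1})-b(\tilde\alpha,X_{i-1})\}.$$
This defines the Euler error $r_i$. Put $\bar\delta_i=\sup_{\tilde\alpha}|\delta_i(\tilde\alpha)|$ and $e_i=|r_i|+\bar\delta_i$. Also put
$$B(\tilde\beta,x)=\sigma(\beta,x)\Sigma(\tilde\beta,x)^{-1}\sigma(\beta,x)-I,\qquad K=\tfrac12\{\operatorname{tr}B-\log\det(I+B)\}.$$
By $\mathcal B_2$ we have $K\ge c\|B\|^2$. From the definition of the contrast,
$$\mathbb H_n(\tilde\alpha,\tilde\beta)-\mathbb H_n(\tilde\alpha,\beta)=n\,\nu_n(K(\tilde\beta,\cdot))+\frac12\sum_i\big\{\zeta_i(\tilde\alpha)'B(\tilde\beta,X_{i-1})\zeta_i(\tilde\alpha)-\operatorname{tr}B(\tilde\beta,X_{i-1})\big\}.\tag{3.2}$$

In Lemmas 3.1 and 3.2, $\mathcal N$ is an open neighbourhood for the weak topology. When $\Sigma$ does not depend on $x$, all the integrands in their proofs are constant in $x$, and $\mathcal N$ can be taken to be the set of all probability measures.

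**Lemma 3.1.** *Let $\theta\in\Theta$ and $\eta>0$. There are $c>0$ and a neighbourhood $\mathcal N$ of $\mu_\theta$ such that, for large $n$, the following hold with $P_\theta$-probability at least $1-e^{-cn}$:*

*(a) $\nu_n(\|B(\hat\beta_n,\cdot)\|^2)\le\eta$;*

*(b) if $\nu_n\in\mathcal N$, then $|\hat\beta_n-\beta|\le\eta$.*

*Proof.* The left side of (3.2) is nonpositive at $\hat\theta_n$. For any $\eta_1>0$, Lemma 7.3 with $F=B$ therefore gives $\nu_n(K(\hat\beta_n,\cdot))\le\eta_1$ with the required probability. This proves (a).

The functions $K(\tilde\beta,\cdot)$ are bounded and continuous, and form a compact set in the supremum norm. Hence $\sup_{\tilde\beta}|(\nu-\mu_\theta)(K(\tilde\beta,\cdot))|\le\eta_1$ for all $\nu$ in some $\mathcal N$. The continuous function $\tilde\beta\mapsto\mu_\theta(K(\tilde\beta,\cdot))$ vanishes only at $\beta$, by $\mathcal B_3$. Taking $\eta_1$ small gives (b). ∎

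Now let the true value be $\theta_0$. With $B_i=B(\hat\beta_n,X_{i-1})$, and with $\zeta_i$ and $\delta_i$ evaluated at $\hat\alpha_n$,
$$u_i=\tfrac12\{\zeta_i'B_i\zeta_i-\log\det(I+B_i)\}+\delta_i'(Z_i+r_i)+\tfrac12|\delta_i|^2.\tag{3.3}$$
Since $B(\beta_0+h,x)=-A(h,x)+O(|h|^2)$ uniformly in $x$, it follows that
$$u_i=-\tfrac12Z_i'A(\hat h,X_{i-1})Z_i+w_i,\tag{3.4}$$
$$|w_i|\le C|\hat h|(1+e_i|Z_i|+e_i^2)+C|\hat h|^2|Z_i|^2+\bar\delta_i(|Z_i|+e_i).\tag{3.5}$$
Define the score $U_n\in\mathbb R^q$ and the symmetric matrix $\mathcal I_n$ by
$$g'U_n=\tfrac12\sum_i\{Z_i'A(g,X_{i-1})Z_i-\operatorname{tr}A(g,X_{i-1})\},\qquad g'\mathcal I_ng=\tfrac12\nu_n(\operatorname{tr}A(g,\cdot)^2).$$

We treat two scales together:
$$(L_n,v_n,y_n)=(\log n,\ a_n,\ n^{1/2})\qquad\text{or}\qquad(L_n,v_n,y_n)=(n^{1/2},\ n^{2/3},\ n^{3/4}).$$
The second scale is needed only for Theorem 6.1. *Whenever it is used, we assume that $\Sigma$ does not depend on $x$.* With $\varepsilon_n=(v_n/n)^{1/2}$, both scales satisfy
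$$\varepsilon_nv_n=L_n,\qquad v_n+T=o(y_n),\qquad y_n=o(n\varepsilon_n).$$
Events hold *with overwhelming probability* (w.o.p.) if, for every $M$, their complements have $P_0$-probability at most $e^{-Mv_n}$ for large $n$.

**Lemma 3.2.** *(a) For every $\eta>0$ there is a neighbourhood $\mathcal N$ of $\mu$ such that, w.o.p., $\nu_n\in\mathcal N$ implies*
$$\|\mathcal I_n-I\|\le\eta,\qquad|\hat h-U_n/n|\le\eta\,(\varepsilon_n+|U_n|/n).\tag{3.6}$$
*(b) W.o.p., $\sum_i|Z_i|^2\le Cn$, $\sum_ie_i^2\le Cy_n$ and $\max_ie_i^2=o(v_n)$. On the second scale, moreover, $\max_ie_i^2=o(n^{1/4})$. The $o(\cdot)$ bounds are deterministic.*

*Proof.* (a) By Lemma 3.1 we may assume that $|\hat h|$ is as small as we wish. In particular $\hat\beta_n$ is interior, so $\partial_\beta\mathbb H_n(\hat\theta_n)=0$.

Differentiate (3.2) once and apply Lemma 7.2(c) with $y=y_n$. This gives, w.o.p.,
$$\partial_\beta\mathbb H_n(\hat\alpha_n,\beta_0)=-U_n+O(y_n).$$
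Now differentiate twice and apply Lemma 7.3 to the second derivatives of $B$. W.o.p., $n^{-1}\partial^2_\beta\mathbb H_n(\hat\alpha_n,\tilde\beta)$ is within any prescribed distance of $\nu_n(\partial_\beta^2K(\tilde\beta,\cdot))$, uniformly in $\tilde\beta$. The latter matrix is close to $\mu(\partial_\beta^2K(\beta_0,\cdot))=\mathcal I=I$ when $\mathcal N$ and $|\tilde\beta-\beta_0|$ are small, and so is $\mathcal I_n$.

Taylor's formula thus gives $M_n\hat h=U_n/n+o(\varepsilon_n)$, with $\|M_n-I\|$ as small as we wish. This proves (3.6).

(b) The first bound is a Chernoff bound. Lemma 7.2 with $y=y_n$ gives the second. It also gives $\max_i(\bar\delta_i+\omega_i)\le\varpi_n:=C\sqrt{\Delta y_n}$, where $\omega_i$ is the oscillation defined in the Appendix.

Use the decomposition $r_i=r_i^b+r_i^\sigma$ of Lemma 7.1. On the second scale $r_i^\sigma=0$, so $e_i^2\le C\varpi_n^2=o(n^{1/4})$. On the first scale $\varpi_n\to0$, and the exponential inequality for continuous martingales gives
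$$P_0\big(|r_i^\sigma|^2>\varpi_nv_n,\ \omega_i\le\varpi_n\big)\le2d\,e^{-cv_n/\varpi_n}.$$
A union bound over $i$ finishes the proof. ∎

The next lemma constructs the event responsible for all our lower bounds. The event does not involve $\phi$.

**Lemma 3.3.** *On both scales, for every $\gamma>0$ and either sign,*
$$\liminf_n\frac1{v_n}\log P_0\Big(\max_i(\pm u_i)>\gamma L_n\Big)\ge-c_*\gamma^{2/3}.$$

*Proof.* Take $\tau>0$ with $\sqrt\Lambda\,\tau^3>\gamma$. The matrix $A(h,x)$ is linear in $h$ and continuous in $x$. By (2.2), there are therefore $h$ with $|h|=\tau$, a unit vector $z\in\mathbb R^d$, an open ball $O$ and $\gamma_1>\gamma$ such that
$$\mp\,\tau^2z'A(h,x)z\ge\gamma_1,\qquad x\in O.\tag{3.7}$$

*The change of measure.* Put $A_i=A(h,X_{i-1})$. Let $\varrho_i$ be the ratio of the $N(0,I+\varepsilon_nA_i)$ density to the $N(0,I)$ density, evaluated at $Z_i$. Define $dQ^0=\prod_i\varrho_i\,dP_0$.

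Let $j_n=\lfloor n/\sqrt T\rfloor$, so that $j_n=o(n)$ and $j_n\Delta\to\infty$. Apply Lemma 7.5 to the last $j_n$ indices and take expectations. For large $n$ we obtain a deterministic index $k\in(n-j_n,n]$ with
$$Q^0(X_{k-1}\in O)\ge\mu(O)/2.$$
Define $Q$ by replacing the factor $\varrho_k$ with $\exp(z_n'Z_k-|z_n|^2/2)$, where $z_n=\tau\sqrt{2v_n}\,z$. Under $Q$, the law of $Z_i$ given $\mathcal G_{i-1}$ is $N(0,I+\varepsilon_nA_i)$ for $i\ne k$, and $N(z_n,I)$ for $i=k$.

The measures $Q$ and $Q^0$ agree on $\mathcal G_{k-1}$, so $Q(X_{k-1}\in O)\ge\mu(O)/2$. For the same reason, Lemma 7.5 for the first $n-j_n$ indices shows that $\nu_n\to\mu$ in $Q$-probability. Hence also $\mathcal I_n\to I$.

*Its cost.* For $i\ne k$, the conditional $Q$-mean of $\log\varrho_i$ is
$$\tfrac12\{\varepsilon_n\operatorname{tr}A_i-\log\det(I+\varepsilon_nA_i)\}=\tfrac14\varepsilon_n^2\operatorname{tr}A_i^2+O(\varepsilon_n^3),$$
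and its conditional variance is $O(\varepsilon_n^2)$. Therefore
$$\log\frac{dQ}{dP_0}=\frac{v_n}2h'\mathcal I_nh+\frac{|z_n|^2}2+o_Q(v_n)=\Big(\frac32\tau^2+o_Q(1)\Big)v_n.\tag{3.8}$$
In particular, events that hold w.o.p. have $Q$-probability tending to one.

*The $k$-th term.* Computing conditional means and variances in the same way gives
$$U_n=n\varepsilon_n\mathcal I_nh+O_Q(\sqrt n+v_n).$$
Lemma 3.2 now yields $\hat h=\varepsilon_n(h+o_Q(1))$ and $e_k=o_Q(\sqrt{v_n})$. Also $Z_k=z_n+O_Q(1)$.

On $\{X_{k-1}\in O\}$ we have $\bar\delta_k\le C\sqrt\Delta$, and $\sqrt{\Delta v_n}=o(L_n)$ on both scales. On this event, (3.5) gives $w_k=o_Q(L_n)$. Then (3.4) and (3.7) give
$$\pm u_k\ge(\gamma_1+o_Q(1))\,\varepsilon_nv_n=(\gamma_1+o_Q(1))L_n .$$
Thus $Q(\pm u_k>\gamma L_n)\ge\mu(O)/2-o(1)$. By (3.8), for every $\eta>0$,
$$P_0(\pm u_k>\gamma L_n)\ge e^{-(3\tau^2/2+\eta)v_n}\big(\mu(O)/2-o(1)\big).$$
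Let $\eta\downarrow0$ and $\tau^3\downarrow\gamma/\sqrt\Lambda$. ∎

For the converse, let $k_n=\lfloor v_n/\log^2n\rfloor$, and let $J_n$ be the set of indices of the $k_n$ largest values of $|Z_i|$.

**Lemma 3.4.** *Consider the first scale under $\mathcal C_1$, or the second scale. For all $\gamma,\eta>0$ there are events $\mathcal E_n$ with*
$$\limsup_nv_n^{-1}\log P_0(\mathcal E_n^c)\le-c_*\gamma^{2/3},$$
*on which the bounds of Lemma 3.2(b) hold, together with*
$$|\hat h|\le C\varepsilon_n,\qquad\sum_{i\in J_n}|Z_i|^2\le Cv_n,\qquad\max_{i\notin J_n}|Z_i|^2\le C\log^2n,\tag{3.9}$$
$$\frac12\sum_{i\in J_n}|Z_i'A(\hat h,X_{i-1})Z_i|\le(\gamma+\eta)L_n.\tag{3.10}$$

*Proof.* For every value of its tolerance, (3.6) holds w.o.p. Indeed, either $\mathcal N$ imposes no restriction, or $T/v_n\to\infty$ and Lemma 7.4(b) applies. Put
$$x_*=c_*\gamma^{2/3},\qquad\xi=\frac{U_n}{n\varepsilon_n},\qquad s=\frac1{2v_n}\sum_{i\in J_n}|Z_i|^2.$$
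We claim that
$$\limsup_nv_n^{-1}\log P_0\big(|\xi|^2/2+s>x_*\big)\le-x_*.\tag{3.11}$$

Fix $\eta_1\in(0,1)$. For a vector $g$ and a deterministic set $J$ of size $k_n$, let
$$Y(g,J)=\varepsilon_ng'U_n-\frac{v_n}2g'\mathcal I_ng+\frac{1-\eta_1}2\sum_{i\in J}|Z_i|^2 .$$
This is a sum of $n$ adapted terms $Y_i$. For a standard Gaussian vector $Z$ and a symmetric matrix $M<I$, we have $Ee^{Z'MZ/2}=\det(I-M)^{-1/2}$. Hence $E_{i-1}e^{Y_i}\le e^{C\varepsilon_n^3}$ for $i\notin J$, and $E_{i-1}e^{Y_i}\le C$ for $i\in J$. It follows that
$$Ee^{Y(g,J)}\le e^{Cn\varepsilon_n^3}C^{k_n}=e^{o(v_n)}.$$

Let $G$ be a sufficiently fine finite net of the ball $\{|g|^2\le2x_*\}$. Choosing $g\in G$ near the projection of $\xi$ on this ball gives
$$g'\xi-|g|^2/2\ge\min(|\xi|^2/2,x_*)-\eta_1 .$$
Suppose that $|\xi|^2/2+s>x_*$ and $\|\mathcal I_n-I\|\le\eta_1$. Then $Y(g,J_n)\ge\{(1-2\eta_1)x_*-\eta_1\}v_n$ for some $g\in G$. There are at most $|G|n^{k_n}=e^{o(v_n)}$ pairs $(g,J)$. Markov's inequality and a union bound prove (3.11), since $\eta_1$ is arbitrary.

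Let $\mathcal E_n$ be the event on which $|\xi|^2/2+s\le x_*$, the bounds of Lemma 3.2(b) hold, and (3.6) holds with a small tolerance $\eta_2$. Then (3.9) is immediate. The arithmetic–geometric mean inequality gives $\frac32(|\xi|s)^{2/3}\le|\xi|^2/2+s$, so that $\sqrt\Lambda\,|\xi|s\le\gamma$. The left side of (3.10) is at most
$$\sqrt\Lambda\,|\hat h|\,s\,v_n\le\sqrt\Lambda\,\{|\xi|+\eta_2(1+|\xi|)\}\,s\,L_n .$$
This proves (3.10) for small $\eta_2$. ∎

We now turn to a fixed true value $\theta\in\Theta$. Put
$$R(x)=\sigma(\beta,x)\Sigma(\beta_0,x)^{-1}\sigma(\beta,x),\qquad u^\circ(x,z)=\tfrac12\log\det R(x)+\tfrac12z'(I-R(x))z,$$
$$m_\pm=\max\Big\{0,\ \sup_{x,\,|z|=1}\pm z'(I-R(x))z\Big\}.$$
By $\mathcal B_2$, we have $m_+<1$ and $m_-<\infty$.

**Lemma 3.5.** *The following hold under $P_\theta$, for every $\eta>0$.*

*(a) If $|\chi(u)-\chi(v)|\le C|u-v|(1+|u|+|v|)$, then $n^{-1}\sum_i\chi(u_i)\to\int E\chi(u^\circ(x,Z_1))\,\mu_\theta(dx)$ in probability.*

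*(b) For $s\ge0$, $\ \sum_ie^{\pm su_i}\le n^{\max(1,sm_\pm)+\eta}$ with probability tending to one.*

*(c) If $m_\pm>0$, then $\max_i(\pm u_i)\ge(m_\pm-\eta)\log n$ with probability tending to one.*

*(d) Let $\beta\neq\beta_0$, and let $\phi\ge0$ be continuous on $(0,\infty)$ and vanish only at $1$. Then there is $c>0$ with $P_\theta(T_{\phi,n}\ge cn)\to1$.*

*Proof.* Lemmas 7.4 and 3.1 give $\nu_n\to\mu_\theta$ and $\hat\beta_n\to\beta$ in probability. Lemma 7.1 gives $E\sum_ie_i^8\le Cn\Delta^4\to0$. Substituting (3.1) in $H_i(\hat\theta_n)$ and $H_i(\theta_0)$, we get
$$\max_i\frac{|u_i-u^\circ(X_{i-1},Z_i)|}{1+|Z_i|^2}\to0\quad\text{in probability}.\tag{3.12}$$

(a) By (3.12) we may replace $u_i$ with $u^\circ(X_{i-1},Z_i)$. The summands then have bounded conditional variances, and their conditional mean is a bounded continuous function of $X_{i-1}$. The claim follows from $\nu_n\to\mu_\theta$.

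(b) Take $s_2>s_1>\max(1,sm_\pm)$. By (3.12), with probability tending to one,
$$\sum_ie^{\pm su_i}\le C\sum_ie^{s_1|Z_i|^2/2}\le C\Big(\sum_ie^{(s_1/s_2)|Z_i|^2/2}\Big)^{s_2}=O_P(n^{s_2}).$$

(c) Let $0<m<m_\pm$ and $0<s<1$. Choose an open ball $O$ and an open cone $\Gamma$ such that $\pm z'(I-R(x))z\ge m|z|^2$ on $O\times\Gamma$. Consider the events
$$F_i=\{X_{i-1}\in O,\ Z_i\in\Gamma,\ |Z_i|^2\ge2s\log n\}.$$
Their conditional probabilities are $p_n1_O(X_{i-1})$, with $p_n=n^{-s+o(1)}$. The product $\prod_i1_{F_i^c}/(1-p_n1_O(X_{i-1}))$ has mean one. Therefore
$$P_\theta\big(\text{no }F_i\text{ occurs},\ \nu_n(O)\ge\mu_\theta(O)/2\big)\le(1-p_n)^{n\mu_\theta(O)/2}\to0.$$
So some $F_i$ occurs with probability tending to one. On $F_i$, (3.12) gives $\pm u_i\ge(ms-o_P(1))\log n$. Let $m\uparrow m_\pm$ and $s\uparrow1$.

(d) Apply (a) to $\chi(u)=\inf_v\{\min(\phi(e^v),1)+|u-v|\}$. This function is Lipschitz, is at most $\phi(e^u)$, and is positive for $u\ne0$. The limit is positive because $R\ne I$ on an open set. ∎

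The limit in Theorem 4.1 of De Gregorio and Iacus (2011, arXiv version) contains no Gaussian expectation such as the one in (a), and it cannot hold as stated. For $d=1$, $\phi(x)=(x-1)^2/2$ and $\Sigma(\beta,\cdot)=4\Sigma(\beta_0,\cdot)$ it equals $-1/4$, although the statistic is nonnegative. We do not use that result.

## 4. The family of test statistics at small levels

Let $G_n(t)=P_0(T_{\phi,n}\ge t)$, and let $\pi_{\phi,n}=G_n(T_{\phi,n})$ be the exact p-value. The first theorem allows arbitrary critical values, so no recalibration of the statistic can avoid it.

**Theorem 4.1.** *Assume $\mathcal B_1$–$\mathcal B_3$. Let $\phi\in\Phi$, $c_1>c_*$ and $\theta\in\Theta$. If the critical values $t_n^*$ satisfy $P_0(T_{\phi,n}>t_n^*)\le e^{-c_1a_n}$, then*
$$P_\theta(T_{\phi,n}\ge t_n^*)\to0 .$$
*Moreover, $P_\theta(\pi_{\phi,n}\le e^{-c_1a_n})\to0$.*

*Proof.* Choose $\gamma>1$ with $c_*\gamma^{2/3}<c_1$. The function $\phi$ is nonnegative, and it increases strictly to infinity on $[1,\infty)$. By Lemma 3.3, for large $n$,
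$$P_0\big(T_{\phi,n}>2\phi(n^\gamma)\big)\ge P_0\big(\max_iu_i>\gamma\log n\big)>e^{-c_1a_n}.$$
In particular $t_n^*>2\phi(n^\gamma)$. Both assertions will follow from
$$P_\theta\big(T_{\phi,n}\le2\phi(n^\gamma)\big)\to1.\tag{4.1}$$

The function $f(y)=\phi(1+y)$ is convex on $[0,\infty)$ and vanishes at zero, so it is superadditive. Choose $y_0\geq0$ with $f(y_0)\ge\phi(0)$. Then $\phi(x)\le f(y_0+x)$ for all $x\ge0$, and hence
$$T_{\phi,n}\le2\phi\Big(1+ny_0+\sum_ie^{u_i}\Big).$$
Since $m_+<1<\gamma$, Lemma 3.5(b) with $s=1$ proves (4.1). ∎

For exact asymptotics we need the growth rates of $\phi$. Let $\Psi$ be the class of continuous functions $\phi:(0,\infty)\to[0,\infty)$ that vanish only at $1$, are $O(|x-1|)$ near $1$, and have finite exponents
$$\kappa_\pm=\lim_{u\to\infty}\frac{\log\phi(e^{\pm u})}u\ge0,\qquad\text{with }\ \kappa:=\max(\kappa_+,\kappa_-)>0 .$$
This class contains all power divergences, including those that are unbounded at zero. It is invariant under $\phi(x)\mapsto\phi(1/x)$, so it also covers the opposite orientation of the ratios in (1.1).

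**Theorem 4.2.** *Assume $\mathcal B_1$–$\mathcal B_3$ and let $\phi\in\Psi$. For every $\rho>0$,*
$$\liminf_na_n^{-1}\log P_0(T_{\phi,n}\ge n^\rho)\ge-c_*(\rho/\kappa)^{2/3}.$$
*If $\mathcal C_1$ and $\mathcal C_2$ also hold and $\rho>3/4$, then the limit exists and equals the right side.*

*Proof.* Choose the sign for which $\kappa_\pm=\kappa$. If $\gamma>\rho/\kappa$ and $n$ is large, then $\pm u_i>\gamma\log n$ implies $\phi(e^{u_i})\ge n^\rho$. Lemma 3.3 gives the lower bound.

For the upper bound, take $0<\gamma<\rho/\kappa$ and a small $\eta>0$. Work on the event $\mathcal E_n$ of Lemma 3.4, on the first scale. We first arrange that
$$\sqrt{a_n}\,\max_i\bar\delta_i=o(\log n).\tag{4.2}$$
In the first case of $\mathcal C_2$, the left side is $O(\sqrt{\Delta a_n})=o(1)$. In the second case, Lemma 7.2(a) with $y=c_*\gamma^{2/3}a_n$ allows us to add the condition $\max_iV_i\le Ca_n$ to $\mathcal E_n$. The left side of (4.2) is then at most
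$$C\sqrt\Delta\,a_n=C\sqrt{T/a_n}\,\log n=o(\log n).$$

By (3.5), (3.9) and (4.2), we have $\max_i|w_i|=o(\log n)$. For $i\notin J_n$, the main term of (3.4) is $O(\varepsilon_n\log^2n)=o(1)$. It follows from (3.10) that, for large $n$:

* $\max_i|u_i|\le(\gamma+2\eta)\log n$;
* at most $2(\gamma+\eta)/\eta$ indices satisfy $|u_i|>\eta\log n$.

Moreover, by the Cauchy–Schwarz inequality,
$$\sum_i|u_i|\le C\varepsilon_n\sum_i(1+|Z_i|^2+e_i^2)+\sum_ie_i(|Z_i|+e_i)\le C(n\varepsilon_n+\sqrt{ny_n})\le Cn^{3/4}.$$
Since $\phi(e^u)\le C|u|e^{(\kappa+\eta)|u|}$, on $\mathcal E_n$ we obtain
$$T_{\phi,n}\le Cn^{3/4+\eta(\kappa+\eta)}+Cn^{(\kappa+\eta)(\gamma+2\eta)}\log n .$$
For small $\eta$ and large $n$, this is less than $n^\rho$. Thus $P_0(T_{\phi,n}\ge n^\rho)\le P_0(\mathcal E_n^c)$. Let $\gamma\uparrow\rho/\kappa$. ∎

**Theorem 4.3.** *Assume $\mathcal B_1$–$\mathcal B_3$. Let $\phi\in\Psi$, let $\theta\in\Theta$ have $\beta\ne\beta_0$, and put*
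$$\gamma_\phi(\theta)=\frac{\max(1,\ \kappa_+m_+,\ \kappa_-m_-)}{\kappa}.$$
*Then $-a_n^{-1}\log\pi_{\phi,n}\le c_*\gamma_\phi(\theta)^{2/3}+o_{P_\theta}(1)$. If $\mathcal C_1$ and $\mathcal C_2$ also hold, then*
$$\frac{-\log\pi_{\phi,n}}{n^{1/3}(\log n)^{2/3}}\ \xrightarrow{\ P_\theta\ }\ \frac32\Big(\frac{\gamma_\phi(\theta)^2}{\Lambda}\Big)^{1/3}.$$

*Proof.* Put $\rho=\kappa\gamma_\phi(\theta)\ge1$. For every $\eta>0$,
$$\phi(e^u)\le C\big(e^{(\kappa_++\eta)u}+e^{-(\kappa_-+\eta)u}\big).$$
Lemma 3.5(b) therefore gives $\log T_{\phi,n}/\log n\le\rho+o_P(1)$. Parts (c) and (d) of that lemma give the reverse inequality. Hence, for every $\eta>0$, with probability tending to one,
$$G_n(n^{\rho+\eta})\le\pi_{\phi,n}\le G_n(n^{\rho-\eta}).$$
Apply Theorem 4.2 and let $\eta\downarrow0$. ∎

These results can be expressed through sample sizes. Fix the design $(\Delta_n)$ and an alternative $\theta$. Let $N_\phi(\ell)$ be the least $N$ such that $P_\theta(\pi_{\phi,n}\le e^{-\ell})\ge1/2$ for all $n\ge N$, with $N_\phi(\ell)=\infty$ if there is none.

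**Corollary 4.1.** *Assume $\mathcal B_1$–$\mathcal B_3$.*

*(a) For every $\phi\in\Phi$ and every alternative, $\liminf_{\ell\to\infty}N_\phi(\ell)\,\ell^{-3}\log^2\ell\ge8\Lambda/243$.*

*(b) Assume also $\mathcal C_1$, $\mathcal C_2$ and $\beta\ne\beta_0$. For every $\phi\in\Psi$,*
$$N_\phi(\ell)\sim\frac{8\Lambda}{243\,\gamma_\phi(\theta)^2}\,\frac{\ell^3}{\log^2\ell}\qquad(\ell\to\infty).$$

*(c) Under $\mathcal C_1$ and $\mathcal C_2$, the constant in Theorem 4.1 is sharp. For $\phi(x)=1-x+x\log x$ and $c_1<c_*$, the test that rejects when $\pi_{\phi,n}\le e^{-c_1a_n}$ has power tending to one whenever $\beta\ne\beta_0$.*

*Proof.* The solution $n_\ell$ of $c_*\gamma^{2/3}a_n=\ell$ satisfies $\log n_\ell\sim3\log\ell$. Since $c_*^3=27/(8\Lambda)$, it follows that
$$n_\ell\sim\frac{8\Lambda\,\ell^3}{243\,\gamma^2\log^2\ell}.$$
Take $\gamma=1$ in (a) and $\gamma=\gamma_\phi(\theta)$ in (b). By Theorems 4.1 and 4.3 respectively, the power at $n=\lfloor(1-\eta)n_\ell\rfloor$ tends to zero. In (b), the power also tends to one uniformly over $n\ge(1+\eta)n_\ell$. This proves (a) and (b).

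The function in (c) belongs to $\Phi\cap\Psi$ and has $\kappa_+=1$ and $\kappa_-=0$. Thus $\gamma_\phi(\theta)=1$, and Theorem 4.3 applies. ∎

## 5. Comparison of the tests

The power divergences of Cressie and Read (1984) correspond to
$$\phi_\lambda(x)=\frac{x^{\lambda+1}-x-\lambda(x-1)}{\lambda(\lambda+1)},$$
extended by continuity to $\lambda=0,-1$. Their exponents are $\kappa_+=\max(1,\lambda+1)$ and $\kappa_-=\max(0,-\lambda-1)$. In particular, $\phi_{-2}(x)=(x-1)^2/(2x)$ is the only one with $\kappa_+=\kappa_-=1$.

**Theorem 5.1.** *Assume $\mathcal B_1$–$\mathcal B_3$, $\mathcal C_1$ and $\mathcal C_2$. For every convex $\phi\in\Psi$ and every $\theta\in\Theta$ with $\beta\ne\beta_0$,*
$$\lim_{\ell\to\infty}\frac{N_{\phi_{-2}}(\ell)}{N_\phi(\ell)}=\Big(\frac{\gamma_\phi(\theta)}{\max(1,m_-)}\Big)^2\le1 .$$
*For $\beta$ close enough to $\beta_0$, the limit equals $\kappa^{-2}$. If some alternative has $m_->1$, then the limit equals one for all $\beta\ne\beta_0$ exactly when $\kappa_+=\kappa_-=1$.*

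*Proof.* We have $\gamma_{\phi_{-2}}(\theta)=\max(1,m_-)$, so the formula follows from Corollary 4.1(b). Convexity gives $\phi(x)\ge\phi(2)(x-1)$ for $x\ge2$, hence $\kappa\ge\kappa_+\ge1$. Together with $m_+<1$, this proves the inequality.

As $\beta\to\beta_0$ we have $m_\pm\to0$, so $\gamma_\phi(\theta)=1/\kappa$ near $\beta_0$. Equality at all alternatives therefore forces $\kappa=\kappa_+=1$. In that case $\gamma_\phi(\theta)=\max(1,\kappa_-m_-)$, and an alternative with $m_->1$ forces $\kappa_-=1$. The converse is immediate. ∎

De Gregorio and Iacus (2011) simulated one- and two-dimensional Ornstein–Uhlenbeck models with $T=n^{1/3}$. If the mean reversion rates and the volatilities range over compact subsets of $(0,\infty)$, both models satisfy all our conditions. In both, $\Lambda=2$ and
$$c_*=3\cdot2^{-4/3}\approx1.19 .$$
For the one-dimensional model, let $R$ be the ratio of the true to the hypothesized squared volatility. The table lists the convex functions in their tables, together with $\phi_{-2}$, which they did not simulate.

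| $\phi$ | $(\kappa_+,\kappa_-)$ | $\gamma_\phi(\theta)$ | Efficiency relative to $\phi_{-2}$ for $R$ near $1$ |
|---|---|---|---|
| $1-x+x\log x$ | $(1,0)$ | $1$ | $1$ |
| $\lambda=-2$ | $(1,1)$ | $\max(1,R-1)$ | $1$ |
| $\lambda=-3$ | $(1,2)$ | $\max(1/2,R-1)$ | $1/4$ |
| $\lambda=-10$ | $(1,9)$ | $\max(1/9,R-1)$ | $1/81$ |
| $\lambda=-20$ | $(1,19)$ | $\max(1/19,R-1)$ | $1/361$ |

The choice $\lambda=-10$ often has the highest power in their experiments at level $0.05$. As the level tends to zero, it needs 81 times as many observations as $\lambda=-2$ to detect a small fixed change of volatility. This asymptotic statement does not contradict their fixed-level findings.

The sharp results also cover state-dependent volatility. An example is
$$dX_t=(\alpha-X_t)\,dt+\{1+\beta/(1+X_t^2)\}^{1/2}dW_t,\qquad\beta\in[0,1],\qquad T=n^{2/5}.$$
The other two simulated models, with diffusion coefficients proportional to $x$ and $\sqrt x$, violate $\mathcal B_2$ and are not covered.

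## 6. Extension to other classes of test statistics

The empirical $L^2$-distance statistic of De Gregorio and Iacus (2019), built from the Euler contrast, is $D_n=\sum_iu_i^2$. It corresponds to the nonconvex function $\phi(x)=\frac12\log^2x$. It improves on the whole class $\Phi$, but its p-values still do not decay exponentially.

**Theorem 6.1.** *Assume $\mathcal B_1$–$\mathcal B_3$, and suppose that $\Sigma$ does not depend on $x$. For every $t>0$,*
$$\lim_nn^{-2/3}\log P_0(D_n\ge tn)=-c_*t^{1/3}.$$
*If $\beta\ne\beta_0$, the p-value $\pi_n$ of $D_n$ satisfies $-n^{-2/3}\log\pi_n\to c_*D(\theta)^{1/3}$ in $P_\theta$-probability, where*
$$D(\theta)=\tfrac14(\operatorname{tr}R-d-\log\det R)^2+\tfrac12\operatorname{tr}\{(I-R)^2\} .$$

*Proof.* Use the second scale. Lemma 3.3 with $\gamma=\sqrt t$ gives the lower bound.

For the upper bound, take $\gamma+\eta<\sqrt t$ and work on the event $\mathcal E_n$ of Lemma 3.4. There (3.5) gives
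$$|w_i|\le C(\varepsilon_n+\varepsilon_n^2|Z_i|^2+e_i|Z_i|+e_i^2).$$
Splitting the sums according to membership of $J_n$, we find
$$\sum_iw_i^2\le C\Big\{v_n+\varepsilon_n^4(v_n^2+n\log^4n)+(v_n+y_n)\max_ie_i^2+y_n\log^2n\Big\}=o(n).$$
Also
$$\sum_{i\notin J_n}\big(Z_i'A(\hat h,X_{i-1})Z_i\big)^2\le Cv_n\log^4n=o(n).$$
By (3.4), (3.10) and the triangle inequality, $\sqrt{D_n}\le(\gamma+\eta+o(1))\sqrt n<\sqrt{tn}$ for large $n$. Letting $\gamma\uparrow\sqrt t$ gives the upper bound.

Finally, Lemma 3.5(a) gives $D_n/n\to Eu^\circ(x,Z_1)^2=D(\theta)>0$ under $P_\theta$. The assertion on $\pi_n$ follows as in Theorem 4.3. ∎

The last result shows that the bound of Theorem 4.1 is caused by the form of the statistic. The same contrast and the same estimator can give exponentially small p-values.

**Theorem 6.2.** *Assume $\mathcal B_1$–$\mathcal B_3$ and let $\beta\ne\beta_0$. Let $\pi_n$ be the p-value of either of the following statistics:*

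* *the quasi-likelihood ratio statistic $S_n$;*
* *$T_{\phi,n}$, for a continuous $\phi$ with $0<\phi(x)\le C|\log x|$ for all $x\ne1$.*

*Then there is $c>0$ such that $P_\theta(\pi_n\le e^{-cn})\to1$.*

*Proof.* Both statistics are at most $C\sum_i|u_i|$. Under $P_0$, (3.3) gives
$$|u_i|\le C\|B_i\|(1+|\zeta_i|^2)+e_i(|Z_i|+e_i).$$
Fix $\eta\in(0,1)$. Apply Lemma 3.1(a), Lemma 7.3 with $F=\|B\|I$, and Lemma 7.2(a) with $y=\eta n$. Together with $\sum_i|Z_i|^2\le Cn$ and the Cauchy–Schwarz inequality, they give
$$P_0\Big(\sum_i|u_i|>C\sqrt\eta\,n\Big)\le e^{-c(\eta)n}$$
for large $n$, where $c(\eta)>0$ and $C$ does not depend on $\eta$.

Under $P_\theta$, each statistic exceeds a positive multiple of $n$ with probability tending to one. For $T_{\phi,n}$ this is Lemma 3.5(d). For $S_n$, Lemma 3.5(a) gives
$$S_n/n\to\mu_\theta(\operatorname{tr}R-d-\log\det R)>0.$$
It remains to take $\eta$ small. ∎

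Theorem 6.2 applies to $\phi(x)=\{(x-1)/(x+1)\}^2$. This function appears in the simulations of De Gregorio and Iacus (2011), although it is not convex and lies outside $\Phi$.

## 7. Appendix

In Lemmas 7.1–7.4 the true value $\theta\in\Theta$ is arbitrary, and we omit it from $P$, $b$, $\sigma$ and $\Sigma$. The generator is $\mathcal Lf=b'\nabla f+\frac12\operatorname{tr}(\Sigma\nabla^2f)$. Put
$$\omega_i=\sup_{t_{i-1}\le t\le t_i}|X_t-X_{i-1}|,\qquad N_i=\Delta^{-1/2}\sup_{t_{i-1}\le t\le t_i}\Big|\int_{t_{i-1}}^t\sigma(X_s)\,dW_s\Big| .$$
All statements are for large $n$.

**Lemma 7.1.** *We have $r_i=r_i^b+r_i^\sigma$, where $|r_i^b|\le C\sqrt\Delta\,\omega_i$ and $r_i^\sigma$ is the increment over $[t_{i-1},t_i]$ of a continuous martingale whose bracket on that interval is at most $C\omega_i^2$. If $\sigma$ is constant, then $r_i^\sigma=0$. Furthermore,*
$$\bar\delta_i\le C\sqrt{\Delta V_i},\qquad\omega_i\le C(\Delta\sqrt{V_i}+\sqrt\Delta N_i),\qquad E_{i-1}e^{cN_i^2}\le2,\tag{7.1}$$
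$$E_{i-1}(\omega_i^8+e_i^8)\le C(\Delta V_i)^4,\qquad E_{i-1}e^{ce_i^2}\le Ce^{C\Delta V_i},\qquad\|E_{i-1}(r_iZ_i')\|\le C\Delta V_i.\tag{7.2}$$

*Proof.* The two parts of $r_i$ are obtained by multiplying
$$\int_{t_{i-1}}^{t_i}\{b(X_s)-b(X_{i-1})\}\,ds\qquad\text{and}\qquad\int_{t_{i-1}}^{t_i}\{\sigma(X_s)-\sigma(X_{i-1})\}\,dW_s$$
by $\Delta^{-1/2}\sigma(X_{i-1})^{-1}$. Their stated properties follow because $b$ and $\sigma$ are Lipschitz.

The three bounds in (7.1) follow respectively from the linear growth of $b$, Gronwall's lemma, and the exponential inequality for martingales with bounded bracket. The first bound in (7.2) then follows from the Burkholder–Davis–Gundy inequality. The second follows from $e_i\le C(\sqrt{\Delta V_i}+N_i+|Z_i|)$.

For the third, $E_{i-1}|r_i^b||Z_i|\le C\Delta\sqrt{V_i}$. By the Itô isometry,
$$E_{i-1}(r_i^\sigma Z_i')=\Delta^{-1}\sigma(X_{i-1})^{-1}\int_{t_{i-1}}^{t_i}E_{i-1}\{\sigma(X_s)-\sigma(X_{i-1})\}\,ds .$$
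Itô's formula and $\mathcal B_2$ bound the integrand by $C\Delta\sqrt{V_i}$. ∎

**Lemma 7.2.** *Let $F(x)$ be a bounded Borel function with values in the symmetric matrices, and put $F_i=F(X_{i-1})$. There is $C$ such that, for all $T\le y\le n$:*

*(a) $P\big(\max_iV_i+\Delta\sum_iV_i+\sum_ie_i^2>Cy\big)\le Ce^{-y}$;*

*(b) $P\big(\max_i\omega_i>C\sqrt{\Delta y}\big)\le Cne^{-y}$;*

*(c) $P\big(\sup_{\tilde\alpha}\big|\sum_i\{\zeta_i(\tilde\alpha)'F_i\zeta_i(\tilde\alpha)-Z_i'F_iZ_i\}\big|>Cy\big)\le Cn^pe^{-y}$.*

*Proof.* Itô's formula and $\mathcal B_1$ give
$$|X_t|^2+2c\int_0^t|X_s|^2ds\le|x_0|^2+Ct+M_t,\qquad\langle M\rangle_t\le C\int_0^t|X_s|^2ds,$$
for a continuous martingale $M$. For fixed $\lambda>0$, with probability at least $1-e^{-y}$ we have $M_t\le\lambda\langle M\rangle_t/2+y/\lambda$ for all $t$. Taking $\lambda$ small yields
$$\sup_{t\le T}|X_t|^2+\int_0^T|X_t|^2dt\le Cy .$$
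Outside an event of probability $Ce^{-n}$, we also have $\sum_i(N_i^2+|Z_i|^2)\le Cn$. By (7.1),
$$\Delta\sum_iV_i\le T+2\int_0^T|X_t|^2dt+C\Delta^3\sum_iV_i+C\Delta^2\sum_iN_i^2 .$$
The third term can be absorbed in the left side. This bounds the first two terms in (a). Part (b) follows from (7.1) and a union bound.

Next, fix $\tilde\alpha$. Let $\xi_i$ denote either $e_i^2$ or $\pm\{\zeta_i(\tilde\alpha)'F_i\zeta_i(\tilde\alpha)-Z_i'F_iZ_i\}$. Then $|\xi_i|\le Ce_i(|Z_i|+e_i)$. Since $\delta_i(\tilde\alpha)$ is $\mathcal G_{i-1}$-measurable, (7.2) gives $|E_{i-1}\xi_i|\le C\Delta V_i$.

Use $e^x\le1+x+x^2e^{|x|}$, the Cauchy–Schwarz inequality and (7.2). For a small fixed $s>0$ we obtain
$$E_{i-1}e^{s\xi_i}\le1+C\Delta V_i+C\{\Delta V_i+(\Delta V_i)^2\}e^{C\Delta V_i}\le e^{C_1\Delta V_i}.$$
Hence $s\sum_i\xi_i\le C_1\Delta\sum_iV_i+y$ with probability at least $1-e^{-y}$. This completes (a), and proves (c) for one value of $\tilde\alpha$.

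On the events above, the sum in (c) is Lipschitz in $\tilde\alpha$, with constant at most $C\sum_i\sqrt{\Delta V_i}(|Z_i|+e_i)\le Cn$. A union bound over a $1/n$-net of $\Theta_p$ proves (c). ∎

**Lemma 7.3.** *Let $F(\tilde\beta,x)$ be bounded, Borel and symmetric, and Lipschitz in $\tilde\beta$ uniformly in $x$. For every $\eta>0$ there is $c>0$ such that*
$$P\Big(\sup_{\tilde\alpha,\tilde\beta}\Big|\sum_i\{\zeta_i(\tilde\alpha)'F(\tilde\beta,X_{i-1})\zeta_i(\tilde\alpha)-\operatorname{tr}F(\tilde\beta,X_{i-1})\}\Big|>\eta n\Big)\le e^{-cn}.$$

*Proof.* Apply Lemma 7.2(a) with $y$ a small multiple of $n$. Outside an exponentially unlikely event, $\sum_i|Z_i|^2\le Cn$ and $n^{-1}\sum_ie_i^2$ is as small as we wish. Replacing $\zeta_i$ by $Z_i$ then changes the sum by at most $\eta n/3$.

The new sum is $Cn$-Lipschitz in $\tilde\beta$, so it suffices to bound it on a fixed finite net. At each point of the net, it is a martingale whose increments $\xi_i$ satisfy $E_{i-1}e^{s\xi_i}\le e^{Cs^2}$ for small $|s|$. Chernoff's bound applies. ∎

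We use the following form of the theorem of Echeverría (1982); see Ethier and Kurtz (1986, Chapter 4, Theorem 9.17). For a diffusion with Lipschitz coefficients, a probability measure $\nu$ satisfying $\nu(\mathcal Lf)=0$ for all $f\in C_c^\infty$ is invariant.

**Lemma 7.4.** *Let $\mathcal N$ be a weakly open neighbourhood of $\mu_\theta$.*

*(a) For every $M$ there are $\eta>0$ and finitely many $f_j\in C_c^\infty$ such that $\nu(|x|^2)\le M$ and $\max_j|\nu(\mathcal Lf_j)|\le\eta$ imply $\nu\in\mathcal N$.*

*(b) There is $c>0$ such that $P(\nu_n\notin\mathcal N)\le e^{-cT}$.*

*Proof.* (a) The sets $\{\nu\notin\mathcal N:\nu(|x|^2)\le M,\ |\nu(\mathcal Lf)|\le\eta\}$, indexed by $(f,\eta)$, are weakly compact. Their intersection is empty, by Echeverría's theorem and the uniqueness of $\mu_\theta$. Hence some finite intersection is empty.

(b) Lemma 7.2(a) with $y=T$ gives $\nu_n(|x|^2)\le C$ with probability at least $1-Ce^{-T}$. For $f\in C_c^\infty$, the integral $\int_0^T\mathcal Lf(X_t)dt$ is a bounded term plus a martingale with bracket at most $CT$. Its modulus therefore exceeds $\eta T/2$ with probability at most $2e^{-cT}$.

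Since $\mathcal Lf$ is Lipschitz, $\nu_n(\mathcal Lf)$ differs from the time average by at most $C\max_i\omega_i$. By Lemma 7.2(b) with $y=\sqrt n$, this difference is $o(1)$ outside an event of probability $Cne^{-\sqrt n}\le e^{-T}$. Now apply (a). ∎

**Lemma 7.5.** *Let $Q^0$ be the measure in the proof of Lemma 3.3. Let $I_n\subset\{1,\dots,n\}$ be intervals with $|I_n|\Delta\to\infty$. Then the empirical measure of $(X_{i-1})_{i\in I_n}$ converges weakly to $\mu$ in $Q^0$-probability.*

*Proof.* Here $E_{i-1}$ refers to $P_0$. Given $\mathcal G_{i-1}$, the factor $\varrho_i$ is an even function of $Z_i$, and
$$E_{i-1}(\varrho_i-1)^2=\det(I-\varepsilon_n^2A_i^2)^{-1/2}-1\le C\varepsilon_n^2 .$$
Let $f\in C_c^\infty$ or $f(x)=|x|^2$, and put $f_i=f(X_i)-f(X_{i-1})$. Taylor's formula and Lemma 7.1 give
$$f_i=\sqrt\Delta\,\nabla f(X_{i-1})'\sigma(X_{i-1})Z_i+\tilde f_i,\qquad(E_{i-1}\tilde f_i^{\,2})^{1/2}\le C\Delta V_i .$$
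The first term is odd in $Z_i$, so $|E_{i-1}\{(\varrho_i-1)f_i\}|\le C\varepsilon_n\Delta V_i$. Dynkin's formula gives $E_{i-1}f_i=\Delta\mathcal Lf(X_{i-1})+O(\Delta^{3/2}V_i)$. Therefore
$$E^{Q^0}_{i-1}f_i=\Delta\mathcal Lf(X_{i-1})+O\big((\varepsilon_n+\sqrt\Delta)\Delta V_i\big).\tag{7.3}$$
For $f=|x|^2$, this and $\mathcal B_1$ give $E^{Q^0}V_{i+1}\le(1-c\Delta)E^{Q^0}V_i+C\Delta$. Hence $E^{Q^0}V_i\le C$, uniformly in $i$ and $n$.

For $f\in C_c^\infty$ we also have $E_{i-1}^{Q^0}f_i^2\le C(E_{i-1}\omega_i^4)^{1/2}\le C\Delta V_i$. The sum $\sum_{i\in I_n}f_i$ telescopes and is bounded. Its martingale part has variance $O(|I_n|\Delta)$. Summing (7.3) over $I_n$ and dividing by $|I_n|\Delta$, we find that
$$|I_n|^{-1}\sum_{i\in I_n}\mathcal Lf(X_{i-1})\to0\quad\text{in }L^1(Q^0).$$
The empirical second moments are bounded in $Q^0$-probability, so Lemma 7.4(a) completes the proof. ∎
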